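# $\ell_\infty$-Bounds in the BTL Model under Cospectral Comparison Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Shrotriya and Rinaldo (2022) bound the $\ell_\infty$ estimation error in the Bradley-Terry-Luce (BTL) model through the Laplacian eigenvalues and the degrees of the comparison graph. They ask for optimal bounds on sparse or irregular graphs. We determine how far bounds of this kind can be improved, when the scores are bounded and each edge is compared sufficiently often.

We construct cubic graphs on $n$ items that have the same Laplacian spectrum, yet whose minimax $\ell_\infty$-risks differ by a factor of order $(n/\log n)^{1/4}$. A small fixed error costs $\Theta(n\log n)$ comparisons on one graph and $\Theta(n^{3/2}\sqrt{\log n})$ on the other. No two connected simple graphs with the same spectrum and degrees differ by a larger order, and we find the order of the largest gap for every degree. The proof uses new spectral upper and lower bounds. For weighted graphs we obtain, for each individual spectrum, the best bounds that depend on the spectrum alone, up to constants. As a by-product, the cover times of cospectral cubic graphs can differ by a factor of order $\sqrt{n/\log n}$, and by no more.

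## 1 Introduction

A ranking built from pairwise comparisons is only as reliable as the schedule that produced them. A tournament organizer would therefore like a summary of the schedule that predicts how accurately every competitor can be rated. The usual summaries are spectral.

We study them in the BTL model (Bradley and Terry, 1952; Luce, 1959). There are $n\ge2$ items with unknown scores $\theta^*\in\mathbb R^n$. Comparisons are independent, and
$$
\mathbb P(i\text{ beats }j)=\psi(\theta_i^*-\theta_j^*),\qquad \psi(t)=\frac1{1+e^{-t}}.
$$
The parameter space is $\Theta_\kappa=\{\theta:\mathbf 1^\top\theta=0,\ \|\theta\|_\infty\le\kappa\}$, with $\kappa>0$ fixed throughout.

**Spectral descriptions of comparison graphs**

The compared pairs form a connected graph $\mathcal G=([n],E)$, and each edge is compared $L$ times. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of its Laplacian. Two graphs are *cospectral* if these lists coincide.

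Li et al. (2022) bound the $\ell_\infty$-error of the regularized maximum likelihood estimator (MLE) using $\lambda_2$ and the extreme degrees. Their minimax lower bound uses the whole spectrum. The two bounds nearly agree on dense, well-connected graphs, and the authors leave open the problem of closing the gap elsewhere.

**Core question**

> *Suppose that upper and lower bounds may use every Laplacian eigenvalue and every degree. What are the best such bounds on the minimax $\ell_\infty$-risk, and how large a gap must remain between them?*

**Related literature**

For the $\ell_2$-loss the spectrum is the natural summary (Shah et al., 2016). With many comparisons per edge, the squared error is governed by $\sum_{j\ge2}1/\lambda_j$, or equivalently by the average effective resistance (Hendrickx et al., 2019).

For the $\ell_\infty$-loss, Chen (2023) analyzes the MLE through individual effective resistances. Yang and Ma (2026) and Han et al. (2026) remove the degree restrictions from bounds based on $\lambda_2$. It is known that $\lambda_2$ alone does not determine the largest resistance (Han et al., 2026, Section 3.1). That leaves open whether the full spectrum determines the risk.

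The same question arises for cover times, which Broder and Karlin (1989) bound through eigenvalues and Ding et al. (2012) characterize through the Gaussian free field. We know of no earlier polynomial separation between cospectral graphs for either quantity. Our examples use Sunada's (1985) method, with the classical pair of actions on points and hyperplanes (see Brooks, 1999).

**Contributions**

The results on the risk assume sufficiently many comparisons per edge, as specified in Section 2.

- **The exact gap.** For every $d\ge3$, the largest ratio between the minimax risks of cospectral $d$-regular graphs with $\Theta(n)$ vertices has order $\min\{(n/\log n)^{1/4},(n/d)^{1/2}\}$. Irregular simple graphs with a common degree sequence and minimum degree $d$ cannot exceed it (Theorem 4).
- **The best spectral bounds.** Up to constants, $L$ times the squared minimax risk lies between $\frac1n\sum_{j\ge2}\frac{\log j}{\lambda_j}$ and $\max_{j\ge2}\frac{\log j}{\lambda_j}$. Weighted graphs attain both ends, for every spectrum (Theorems 1–3).
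- **Tournament design.** The gap $(n/\log n)^{1/4}$ also occurs with one comparison per edge. For suitable cospectral graphs of degree $\Theta(\sqrt{n\log n})$, the MLE is consistent on one and no estimator is uniformly consistent on the other (Proposition 1).

**Organization of the paper**

Sections 2 and 3 give the upper and lower bounds. Section 4 shows that they cannot be improved, and Section 5 draws the consequences for design and for cover times. The proofs of the main results are in the Appendix.

**Notation**

The constants in $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ depend at most on $\kappa$. In statements about graphs alone they are absolute.

Edges may carry weights $a_e>0$; a *simple* graph has $a_e=1$. For an arbitrarily oriented edge $e=(i,j)$, put $\mathbf b_e=\mathbf e_i-\mathbf e_j$. The Laplacian is $\mathcal L=\sum_ea_e\mathbf b_e\mathbf b_e^\top$, with pseudoinverse $\mathcal L^\dagger$ and orthonormal eigenvectors $u_1,\dots,u_n$. We write $\mathcal E(f)=f^\top\mathcal Lf$ and $\operatorname{osc}(f)=\max f-\min f$. The degrees of a simple graph are $d_1\le\dots\le d_n$. Finally,
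$$
T=\sum_{j=2}^n\frac1{\lambda_j},\qquad
\Lambda_-=\frac1n\sum_{j=2}^n\frac{\log j}{\lambda_j},\qquad
\Lambda_+=\max_{2\le j\le n}\frac{\log j}{\lambda_j}.
$$

## 2 Upper bounds

Let $L$ be a positive integer, and compare each edge $e$ exactly $L_e=\lceil La_e\rceil$ times. The minimax risk is
$$
\mathcal R(\mathcal G,L)=\inf_{\hat\theta}\sup_{\theta^*\in\Theta_\kappa}\mathbb E\|\hat\theta-\theta^*\|_\infty .
$$
Let $\eta\sim N(0,\mathcal L^\dagger)$ be the centered Gaussian free field, and put $M(\mathcal G)=\mathbb E\|\eta\|_\infty$. The following auxiliary lemma reduces our question to one about $M$.

**Lemma 1.** *There is $C_0=C_0(\kappa)\ge2$ such that, for every connected weighted graph:*

*(a) if $La_e\ge1$ for all $e$, then $\mathcal R(\mathcal G,L)\gtrsim\min\{1,M(\mathcal G)/\sqrt L\}$;*

*(b) if $La_e\ge C_0\log n$ for all $e$, then $\mathcal R(\mathcal G,L)\lesssim M(\mathcal G)/\sqrt L$.*

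We call $L$ **large for $\mathcal G$** if $L\ge M(\mathcal G)^2$ and $La_e\ge C_0\log n$ for all $e$. In that case
$$
\mathcal R(\mathcal G,L)\asymp M(\mathcal G)/\sqrt L. \tag{1}
$$
By part (a), the first condition is needed, up to a constant, for the risk to be small.

**Theorem 1.** *Let $\mathcal G$ be connected, and put $\varphi(x)=\min\{x,\sqrt x\}$.*

*(a) For arbitrary weights, $M(\mathcal G)^2\lesssim\Lambda_+$.*

*(b) If $\mathcal G$ is simple, then for every integer $0\le s<n$,*
$$
M(\mathcal G)^2\lesssim\frac{(s+1)^2\log n}{d_1}+\varphi\Big(\frac{T}{d_{s+1}}\Big).
$$
*Both right-hand sides also bound $L\,\mathcal R(\mathcal G,L)^2$, up to a constant, when $La_e\ge C_0\log n$ for all $e$.*

To prove (b), we split $\eta$ into frequency bands. The degrees limit how strongly a band can concentrate on a few vertices.

**Interpretation of the terms**

- The weight $\log j$ in $\Lambda_+$ is the cost of controlling $j$ weakly determined directions at once. A single small eigenvalue carries no $\log n$ factor.
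- The two branches of $\varphi$ correspond to two shapes of a poorly connected region: one cluster of about $d_1$ items, or a chain of such clusters.
- The parameter $s$ sets aside a few items of unusually small degree. For regular graphs one takes $s=0$.

### 2.1 Comparison to other work

Yang and Ma (2026) prove the high-probability rate $\log^{3/2}n/\sqrt{L\lambda_2}$ for the MLE when $L\lambda_2\ge C\log n$. The bound of Han et al. (2026) implies the rate $\sqrt{\log n/(L\lambda_2)}+\log^2n/(L\lambda_2)$ when $L\lambda_2=\omega(\log^2n)$.

Since $\Lambda_+\le\log n/\lambda_2$, our bound is never of larger order. It can be polynomially smaller: on the path and the barbell, part (b) gains a factor $\sqrt n$ over $1/\sqrt{L\lambda_2}$. On the other hand, their results concern the MLE and allow $L=1$. Lemma 1(b) uses a bias-corrected least squares estimator and logarithmically many comparisons per edge.

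## 3 Lower bounds

**Theorem 2.** *Let $\mathcal G$ be connected.*

*(a) For arbitrary weights, $M(\mathcal G)^2\gtrsim\Lambda_-$.*

*(b) If $\mathcal G$ is simple, then $M(\mathcal G)^2\gtrsim\max_{1\le m\le n}\log(m+1)/d_m$.*

*In particular, $\mathcal R(\mathcal G,L)^2\gtrsim\min\{1,\Lambda_-/L\}$ when $La_e\ge1$ for all $e$.*

The lower bound of Li et al. (2022, Theorem 2) on the squared error is at most of order $T/(nL)$. Part (a) adds the weights $\log j$. With them, our spectral bounds match on all five topologies in Table 2 of that paper:

| Graph | $L\,\mathcal R^2\asymp\Lambda_-$ for large $L$ | Matching upper bound |
|---|---|---|
| Complete | $\log n/n$ | Theorem 1(a) |
| Bipartite $K_{m,n-m}$, $m\le n/2$ | $\log n/m$ | Theorem 1(a) |
| Star | $\log n$ | Theorem 1(a) |
| Path | $n$ | Theorem 1(b) |
| Barbell | $1$ | Theorem 1(b) |

These examples might suggest that some spectral formula gives the risk on every graph. The next section shows that none does.

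## 4 Cospectral comparison graphs

For weighted graphs, Theorems 1(a) and 2(a) are optimal at each individual spectrum.

**Theorem 3.** *For every sequence $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, there are weighted complete graphs $\mathcal G_-$ and $\mathcal G_+$ with exactly this spectrum such that $M(\mathcal G_\pm)^2\asymp\Lambda_\pm$. Hence $\mathcal R(\mathcal G_\pm,L)^2\asymp\Lambda_\pm/L$ whenever $L$ is large for both.*

These two graphs may have very different weighted degrees. Our main result concerns simple graphs whose degrees agree as well. Define
$$
\Gamma(n,d)=\min\Big\{\sqrt{\frac n{\log n}},\ \frac nd\Big\}.
$$

**Theorem 4.**

*(a) Let $\mathcal G,\mathcal G'$ be connected simple cospectral graphs on $n$ vertices with the same degree sequence. Then $M(\mathcal G)^2\lesssim\Gamma(n,d_1)\,M(\mathcal G')^2$. Consequently, for all $L\ge C_0\log n$,*
$$
\mathcal R(\mathcal G,L)\lesssim\sqrt{\Gamma(n,d_1)}\;\mathcal R(\mathcal G',L).
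$$

*(b) For all integers $3\le d\le n_0$, there are connected simple $d$-regular cospectral graphs $\mathcal G,\mathcal G'$ on $n\asymp n_0$ vertices such that, with $\Gamma=\Gamma(n,d)$,*
$$
M(\mathcal G)^2\asymp\frac n{d\,\Gamma},\qquad M(\mathcal G')^2\asymp\frac n{d\,\Gamma^2}.
$$
*Consequently, $\mathcal R(\mathcal G,L)\asymp\sqrt\Gamma\;\mathcal R(\mathcal G',L)$ whenever $L$ is large for both.*

A bound that depends only on eigenvalues, degrees and $L$ takes the same value on the two graphs in (b). So any valid upper and lower bounds of this form differ there by a factor of order at least $\sqrt\Gamma$. The proof of (a) shows that Theorems 1 and 2 never differ by more.

### 4.1 The construction

We use the following theorem of Kassabov, Lubotzky and Nikolov (2006). There are absolute constants $h$ and $c>0$ such that every nonabelian finite simple group, other than a Suzuki group, has $h$ generators whose Cayley graph is a $c$-expander. We apply it to $\mathrm{SL}_r(\mathbb F_2)$, $r\ge3$, and call the generators $g_1,\dots,g_h$.

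Fix integers $d\ge3$, $r\ge3$ and $k\ge1$.

*The base graph.* Let $w=(h+2)d$. The graph $B$ has vertex set $\mathbb Z_w\times\{0,1\}$, with an edge oriented from $(a,0)$ to $(a+o,1)$ for each $0\le o<d$. Let $E_0$ consist of the edges with $o<\lceil d/2\rceil$. Single out one other edge $e_*=(\alpha_*,\beta_*)$. Divide the remaining edges as evenly as possible into $E_1,\dots,E_{h+1}$. Each of these classes has at least $d\lfloor d/2\rfloor\ge d^2/3$ edges.

*The matrices.* Let $X=(\mathbb F_2^r\times\mathbb F_2)\setminus\{0\}$ and $q=|X|=2^{r+1}-1$. Define invertible linear maps by
$$
A_0=I,\qquad A_j(x,y)=(g_jx,y)\quad(1\le j\le h),\qquad A_{h+1}(x,y)=(x,y+x_1),
$$
and let $S$ exchange the coordinates $x_1$ and $y$.

*The two graphs.* The graph $\mathcal G$ has vertex set $V(B)\times X\times[k]$ and edges
$$
\begin{aligned}
(\alpha,z,i)&\sim(\beta,A_jz,i) &&\text{for }(\alpha,\beta)\in E_j,\ 0\le j\le h+1,\\
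(\alpha_*,z,i)&\sim(\beta_*,z,i+1)&&\text{for }i<k,\\
(\alpha_*,z,k)&\sim(\beta_*,Sz,1).
\end{aligned}
$$
The graph $\mathcal G'$ is defined in the same way, with each matrix replaced by its inverse transpose. Both graphs replace every edge of $B$ by a perfect matching. They are therefore simple and $d$-regular, with $n=2wqk\asymp dqk$ vertices.

**Lemma 2.** *The graphs $\mathcal G$ and $\mathcal G'$ are connected and cospectral, and*
$$
M(\mathcal G)^2\gtrsim k,\qquad M(\mathcal G')^2\lesssim\frac{\log n}d+\frac kq .
$$

The matrices $A_j$ share a fixed vector, which produces a chain of $k$ copies of $B$ in $\mathcal G$, joined by single edges. Their inverse transposes preserve a hyperplane instead. As a result, $\mathcal G'$ consists of $2k$ large expanders with order $q$ bridges between consecutive ones.

## 5 Implications for tournament design

Let $N_{\rm comp}(\mathcal G,\varepsilon)=|E|\min\{L:\mathcal R(\mathcal G,L)\le\varepsilon\}$. Lemma 1 and Theorem 4(b), with $d=3$, give the following.

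**Corollary 1.** *There are arbitrarily large cospectral cubic graphs such that, for all $0<\varepsilon\le c(\kappa)$,*
$$
N_{\rm comp}(\mathcal G',\varepsilon)\asymp\frac{n\log n}{\varepsilon^2},\qquad
N_{\rm comp}(\mathcal G,\varepsilon)\asymp\frac{n^{3/2}\sqrt{\log n}}{\varepsilon^2}.
$$

At $\theta^*=0$ the Fisher information is $L\mathcal L/4$. The A-, D- and E-optimality criteria evaluated there assign the same value to these two schedules. Yet $\mathcal G'$ has the smallest possible order of cost among cubic graphs, by Theorem 2(b), and $\mathcal G$ is polynomially more expensive.

At higher degree, the separation needs neither repeated comparisons nor a special estimator.

**Proposition 1.** *In Section 4.1, take $k=1$ and $d=\lceil q\log q\rceil$, so that $d\asymp\sqrt{n\log n}$. For all sufficiently large $q$ and all $L\ge1$:*

*(a) $\mathcal R(\mathcal G,L)\gtrsim1/\sqrt L$.*

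*(b) For every $\theta^*\in\Theta_\kappa$ and $1\le\tau\le\log n$, with probability at least $1-e^{-\tau^2}$ the unregularized MLE on $\mathcal G'$ exists and satisfies*
$$
\|\hat\theta-\theta^*\|_\infty\lesssim\frac{\tau}{\sqrt L}\Big(\frac{\log n}n\Big)^{1/4}.
$$

Finally, Ding et al. (2012, Theorem 1.1) prove that the cover time of simple random walk on a connected graph satisfies $t_{\rm cov}\asymp|E|\,(\mathbb E\max_v\eta_v)^2$. This has order $|E|M(\mathcal G)^2$, so Theorems 1, 2 and 4 apply directly.

**Corollary 2.** *Every connected simple graph satisfies $|E|\Lambda_-\lesssim t_{\rm cov}\lesssim|E|\Lambda_+$. Two such graphs with the same spectrum and degree sequence have cover times within a factor $O(\sqrt{n/\log n})$. This order is attained by cospectral cubic graphs with cover times $\Theta(n\log n)$ and $\Theta(n^{3/2}\sqrt{\log n})$.*

## 6 Discussion

With bounded scores and large $L$, spectral bounds on the minimax risk can be sharpened until they match on the standard topologies. Over all simple graphs, they can be brought within a factor of order $(n/\log n)^{1/4}$ and no closer. Further progress requires information beyond eigenvalues and degrees, such as where the eigenvectors concentrate.

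We have not tracked the dependence on $\kappa$. Our general upper bounds need logarithmically many comparisons per edge, and we analyze the MLE only in Proposition 1. It would be interesting to know how far the number of comparisons required by the MLE itself can differ between cospectral cubic graphs.

## References

- D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. R. Stat. Soc. B*, 1974.
- R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs I. *Biometrika*, 1952.
- A. Z. Broder and A. R. Karlin. Bounds on the cover time. *J. Theoret. Probab.*, 1989.
- R. Brooks. The Sunada method. *Contemp. Math.* 231, 1999.
- Y. Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.
- Y. Colin de Verdière. Construction de laplaciens dont une partie finie du spectre est donnée. *Ann. Sci. ENS*, 1987.
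- J. Ding, J. R. Lee and Y. Peres. Cover times, blanket times, and majorizing measures. *Ann. of Math.*, 2012.
- R. Han, Y. Luo and Y. Xu. Bradley-Terry model under general comparison graphs. arXiv:2610.06237, 2026.
- J. M. Hendrickx, A. Olshevsky and V. Saligrama. Graph resistance and learning from pairwise comparisons. *ICML*, 2019.
- M. Kassabov, A. Lubotzky and N. Nikolov. Finite simple groups as expanders. *PNAS*, 2006.
- J. Kelner and P. Maymounkov. Electric routing and concurrent flow cutting. *Theoret. Comput. Sci.*, 2011.
- W. Li, S. Shrotriya and A. Rinaldo. $\ell_\infty$-bounds of the MLE in the BTL model under general comparison graphs. *UAI*, 2022. arXiv:2110.10825.
- R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
- R. Lyons and S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. *IMRN*, 2018.
- N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. J. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*, 2016.
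- T. Sunada. Riemannian coverings and isospectral manifolds. *Ann. of Math.*, 1985.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

## A Appendix

### A.1 Background results

Write $\eta=\sum_{j\ge2}\gamma_ju_j/\sqrt{\lambda_j}$, with independent standard normal $\gamma_j$. For $x\perp\mathbf 1$,
$$
\operatorname{Var}(x^\top\eta)=x^\top\mathcal L^\dagger x=\sup_{f\text{ nonconstant}}\frac{(x^\top f)^2}{\mathcal E(f)}. \tag{2}
$$
Since $\eta$ is symmetric and its coordinates sum to zero, $\mathbb E\max\eta\le M\le\mathbb E\operatorname{osc}(\eta)=2\,\mathbb E\max\eta$. Also $T/n\le\max_v\operatorname{Var}\eta_v\le\frac\pi2M^2$.

We use the following facts about finite centered Gaussian families (Talagrand, 2014; Vershynin, 2018).

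- **(G1) Union bound.** If $\operatorname{Var}Y_m\le1/\log(m+1)$ for all $m\ge1$, then $\mathbb E\max_m|Y_m|\lesssim1$.
- **(G2) Sudakov.** If $Y_1,\dots,Y_m$ satisfy $\operatorname{Var}(Y_i-Y_j)\ge a$ for $i\ne j$, then $\mathbb E\max Y_i\gtrsim\sqrt{a\log m}$.
- **(G3) Talagrand's comparison theorem.** If a centered process $Z$ has sub-Gaussian increments with variance proxies $\operatorname{Var}(Y_i-Y_j)$, then $\mathbb E\max Z_i\lesssim\mathbb E\max Y_i$.
- **(G4) Majorizing measure theorem.** Let $Y_i=\langle x_i,\gamma\rangle$, with $\gamma$ standard Gaussian. There are sets $U_m\subseteq\{x_i\}$ with $|U_m|\le2^{2^m}$ and $\max_i\sum_{m\ge0}2^{m/2}\operatorname{dist}(x_i,U_m)\lesssim\mathbb E\max Y_i$.

### A.2 Proofs for Section 2

**Proof of Lemma 1(a).** An outcome on $e$ is the sign of $\mathbf b_e^\top\theta+\xi$, where $\xi$ is standard logistic. This law is a Gaussian scale mixture (Andrews and Mallows, 1974). Indeed, its characteristic function is $\prod_{m\ge1}(1+t^2/m^2)^{-1}$, so $\xi=\sqrt V\gamma$ in law, with $V=\sum_m2W_m/m^2$ and independent unit exponentials $W_m$. Since $V\ge(W_1+W_2)/2$, we have $\mathbb EV^{-1}\le2$.

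Reveal all the variables $V$ and $\mathbf b_e^\top\theta+\sqrt V\gamma$ to the estimator. Use the prior $\theta=\tau\eta$, where $0<\tau\le L^{-1/2}$, and regard all matrices as operators on $\mathbf 1^\perp$. The posterior is Gaussian with precision
$$
P=\tau^{-2}\mathcal L+\sum_{\text{comparisons}}V^{-1}\mathbf b_e\mathbf b_e^\top .
$$
As $L_e\le2La_e$, the matrix $A=\mathcal L^{-1/2}P\mathcal L^{-1/2}$ satisfies $\mathbb EA\preceq5\tau^{-2}I$. For each unit vector $x$, Jensen's inequality gives
$$
x^\top\mathbb E[A^{-1/2}]x\ge(x^\top\mathbb E[A]x)^{-1/2}\ge\tau/\sqrt5.
$$
By symmetry, the posterior mean minimizes the posterior expected loss. With $g$ standard Gaussian on $\mathbf 1^\perp$, the Bayes risk is therefore at least
$$
\mathbb E\|\mathcal L^{-1/2}A^{-1/2}g\|_\infty\ge\mathbb E\|\mathcal L^{-1/2}\mathbb E[A^{-1/2}]g\|_\infty\ge\tau M/\sqrt5 .
$$
The last step holds because $\mathbb E[A^{-1/2}]g$ has covariance at least $\tau^2I/5$.

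Clipping an estimator to $[-\kappa,\kappa]^n$ does not increase its loss on $\Theta_\kappa$. Outside $\Theta_\kappa$, the clipped estimator has loss at most $2\|\theta\|_\infty^2/\kappa$. The Gaussian Poincaré inequality gives $\mathbb E\|\eta\|_\infty^2\le M^2+\max_v\operatorname{Var}\eta_v\le3M^2$. Hence
$$
\mathcal R\ge\tau M/\sqrt5-6\tau^2M^2/\kappa .
$$
Take $\tau=\min\{L^{-1/2},\kappa/(30M)\}$. ∎

**Proof of Lemma 1(b).** We use least squares on estimated log-odds, as in Hendrickx et al. (2019), with the classical harmonic-number correction. Let $H_j=\sum_{i=1}^j1/i$, let $p_0=\psi(-2\kappa)$, and let $Y\sim\mathrm{Bin}(m,p)$ with $p\in[p_0,1-p_0]$. From $H_j=\int_0^1\frac{1-t^j}{1-t}dt$ we obtain
$$
\mathbb E[H_Y-H_{m-Y}]=\int_{1-p}^p\frac{1-(1-t)^m}{t}\,dt=\log\frac p{1-p}+O(e^{-p_0m}).
$$
Let $\tilde Y$ be $Y$ clipped to $[\lceil p_0m/2\rceil,\,m-\lceil p_0m/2\rceil]$, and put $Z=H_{\tilde Y}-H_{m-\tilde Y}$. By Hoeffding's inequality, $Z$ still has bias $O(e^{-cm})$. Changing one outcome changes $Z$ by $O(1/m)$, so $Z-\mathbb EZ$ is sub-Gaussian with variance proxy $O(1/m)$.

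Form $Z_e$ on each edge with $m=L_e$, and set $\hat\theta=\mathcal L^\dagger\sum_ea_eZ_e\mathbf b_e$. For every $x$, the variable $x^\top(\hat\theta-\mathbb E\hat\theta)$ has variance proxy at most
$$
\frac CL\sum_ea_e(x^\top\mathcal L^\dagger\mathbf b_e)^2=\frac CL\,x^\top\mathcal L^\dagger x .
$$
Applying (G3) on $\{\pm\mathbf e_i\}$ gives $\mathbb E\|\hat\theta-\mathbb E\hat\theta\|_\infty\lesssim M/\sqrt L$. By Cauchy–Schwarz, the squared bias of coordinate $i$ is at most
$$
C\mathcal L^\dagger_{ii}\sum_ea_ee^{-2cL_e}\lesssim\frac{M^2}L\sum_eL_ee^{-2cL_e}\lesssim\frac{M^2}L,
$$
provided $C_0$ is large enough. ∎

**Proof of Theorem 1(a).** Order the coordinate variances of $\eta$ as $\sigma_1^2\ge\dots\ge\sigma_n^2$. The diagonal of $\mathcal L^\dagger$ is majorized by its eigenvalues, so
$$
m\sigma_m^2\le\Lambda_+\sum_{j=2}^{m+1}\frac1{\log j}\lesssim\frac{m\Lambda_+}{\log(m+1)} .
$$
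Now apply (G1). ∎

**Proof of Theorem 1(b).** Put $D=d_{s+1}$ and $\rho_0=(s+1)^2/d_1$. Call a vertex *heavy* if its degree is at least $D$. At most $s$ vertices are not heavy. Steps 1 and 2 use the standard passage from resistance to spectral measure; compare Lyons and Oveis Gharan (2018).

*Step 1: resistance out of a set.* We claim that for $v\in A\subsetneq[n]$, the effective resistance from $v$ to $A^c$ satisfies
$$
R(v,A^c)\lesssim\rho_0+\frac{|A|}D\,\mathbb 1\{|A|>D/2\}. \tag{3}
$$
Let $v=v_0,\dots,v_\ell$ be a shortest path to $A^c$, so that $R(v,A^c)\le\ell$.

Suppose first that $s\le d_1/2$. Then at least half the neighbors of every vertex are heavy.

- If $|A|\le D/2$, simple random walk started anywhere in $A$ leaves $A$ within two steps with probability at least $1/4$. Its expected exit time is at most $8$. The resistance equals the expected number of visits to $v$ before exit, divided by the degree of $v$. It is therefore at most $8/d_1$.
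- If $|A|>D/2$, consider the balls of radius two around $v_0,v_5,v_{10},\dots$, with indices at most $\ell-3$. They are disjoint, lie in $A$, and each contains at least $D$ vertices. Thus $\ell\le5|A|/D+2\le9|A|/D$.

Suppose next that $s>d_1/2$, so that $\rho_0\ge(s+1)/2$. The closed neighborhoods of $v_0,v_3,v_6,\dots$, with indices at most $\ell-2$, are disjoint subsets of $A$. There are at most $s+|A|/D$ of them. Thus $\ell\le3s+1+3|A|/D$, which completes the proof of (3).

*Step 2: a pointwise inequality.* Let $f\perp\mathbf 1$ be nonzero and let $m>0$. The set $A=\{u:f(u)>\|f\|_2/\sqrt m\}$ is proper and has fewer than $m$ elements. The function $(f-\|f\|_2/\sqrt m)_+$ vanishes outside $A$ and has energy at most $\mathcal E(f)$. So for $v\in A$,
$$
f(v)\le\|f\|_2/\sqrt m+\sqrt{R(v,A^c)\,\mathcal E(f)} .
$$
Given $t>0$, choose $m=D/2$ if $t\le D$, and $m=\sqrt{Dt}$ otherwise. Applying this to $f$ and $-f$, and using (3), gives
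$$
\|f\|_\infty^2\le\rho(t)\big(\mathcal E(f)+\|f\|_2^2/t\big),\qquad\rho(t)=C\big(\rho_0+\varphi(t/D)\big). \tag{4}
$$
Taking $f=\sum_{j\ge2}u_j(v)u_j/(\lambda_j+1/t)$ yields
$$
\sum_{j\ge2}\frac{u_j(v)^2}{\lambda_j+1/t}\le\rho(t)\qquad\text{for all }v. \tag{5}
$$

*Step 3: frequency bands.* Define $t_0$ by $\varphi(t_0/D)=\rho_0$. By (5), the part of $\eta$ with $1/\lambda_j<t_0$ has coordinate variances at most $2\rho(t_0)\lesssim\rho_0$. Its expected sup-norm is $O(\sqrt{\rho_0\log n})$.

For $t\in\{t_0,2t_0,4t_0,\dots\}$, let $J_t=\{j\ge2:t\le1/\lambda_j<2t\}$, and let $\zeta_t$ be the corresponding part of $\eta$. Suppose $N=|J_t|\ge1$. Then $t\le1/\lambda_2\le T$ and $N\le T/t$.

The resolvent $K=(I+t\mathcal L)^{-1}$ is positive definite, has nonnegative entries, and has row sums one. By (5), $K_{vv}\le1/n+\rho(t)/t$. Applying (4) to $u_2$ gives $1/n\le2\rho(t)/t$. Hence every entry of $K$ is at most $\omega:=3\rho(t)/t$.

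Write $\zeta_t=KY$, where $Y=\sum_{j\in J_t}(1+t\lambda_j)\gamma_ju_j/\sqrt{\lambda_j}$, and put $\nu_v=\sum_{j\in J_t}u_j(v)^2$. Since $1+t\lambda_j\le2$ on $J_t$,
$$
\operatorname{Var}Y_v\le8t\nu_v,\qquad\nu_v\le2K_{vv}\le2\omega,\qquad\sum_v\nu_v=N .
$$
For $p\ge2$, Jensen's inequality on each row of $K$ gives $\|\zeta_t\|_\infty^p\le\omega\sum_v|Y_v|^p$. Therefore
$$
\mathbb E\|\zeta_t\|_\infty^p\le\omega\sum_v(8pt\nu_v)^{p/2}\le N(16pt\omega)^{p/2}.
$$
Take $p=2+\log N$. For $t_0\le t\le T$ we have $\rho(t)\lesssim\varphi(t/D)\le\sqrt{t/T}\,\varphi(T/D)$, so
$$
\mathbb E\|\zeta_t\|_\infty\lesssim\sqrt{\varphi(T/D)}\;(t/T)^{1/4}\sqrt{2+\log(T/t)} .
$$
Summing over the dyadic values $t\le T$ gives $O(\sqrt{\varphi(T/D)})$. This proves the bound on $M$. The statements about the risk follow from Lemma 1(b). ∎

### A.3 Proofs for Section 3

**Proof of Theorem 2.** (a) Apply (G4) to $x_i=(\mathcal L^\dagger)^{1/2}\mathbf e_i$. For every $i$,
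$$
\sum_m2^m\operatorname{dist}(x_i,U_m)^2\lesssim M^2.
$$
We have $\sum_ix_ix_i^\top=\mathcal L^\dagger$, and $U_m$ spans a space of dimension at most $2^{2^m}$. By the Eckart–Young theorem,
$$
\sum_i\operatorname{dist}(x_i,U_m)^2\ge\sum_{j\ge2^{2^m}+2}\frac1{\lambda_j}.
$$
Averaging over $i$ and exchanging the sums gives $M^2\gtrsim\frac1n\sum_{j\ge4}\log j/\lambda_j$. The terms $j=2,3$ are covered by $M^2\gtrsim T/n$.

(b) Taking $f=\mathbf e_u$ in (2) gives $\operatorname{Var}(\eta_u-\eta_v)\ge1/\deg(u)$ for $u\ne v$. This settles $m=1$. For $m\ge2$, apply (G2) to the $m$ vertices of smallest degree.

The statement about the risk follows from Lemma 1(a). ∎

### A.4 Proofs for Section 4

**Proof of Theorem 3.** That weighted complete graphs realize every spectrum goes back to Colin de Verdière (1987). We need control of the eigenvectors as well.

Start from the partition $\{[n]\}$, and at each step $j=2,\dots,n$ split one part in two. Let $P_j$ be the orthogonal projection onto the vectors that are constant on each part after step $j$, with $P_1=\mathbf 1\mathbf 1^\top/n$. Set
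$$
\mathcal L=\sum_{j=2}^n\lambda_j(P_j-P_{j-1})=\sum_{j=2}^n(\lambda_j-\lambda_{j-1})(I-P_{j-1}).
$$
The first expression shows that $\mathcal L$ has the required spectrum. The second shows that its off-diagonal entries are at most $-\lambda_2/n$. Since $\mathcal L\mathbf 1=0$, it is the Laplacian of a weighted complete graph.

If step $j$ creates parts of sizes $m$ and $m'$, then $u_j$ vanishes outside them, and on them it takes the values
$$
\sqrt{\frac{m'}{m(m+m')}}\qquad\text{and}\qquad-\sqrt{\frac m{m'(m+m')}} .
$$

*The graph $\mathcal G_+$.* At step $j$, split off the single item $j-1$. For $a<b\le j$, we have $|u_{a+1}(a)-u_{a+1}(b)|\ge1$. Hence $\operatorname{Var}(\eta_a-\eta_b)\ge1/\lambda_{a+1}\ge1/\lambda_j$. By (G2), $M^2\gtrsim\log j/\lambda_j$ for every $j$. Theorem 1(a) gives the matching upper bound.

*The graph $\mathcal G_-$.* We may assume $n\ge8$, since otherwise $\Lambda_-\asymp\Lambda_+$. Put
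$$
J=\lfloor n/4\rfloor,\qquad m_j=\Big\lceil\frac{\log j}{4\lambda_j\Lambda_-}\Big\rceil\quad(2\le j\le J).
$$
Then $\sum_jm_j\le n/2$. At step $j\le J$, split a set $F_j$ of size $m_j$ from the part that remains. That part always keeps at least $n/2$ items. The later steps are arbitrary.

The terms of $\eta$ with $j>J$ have total covariance at most $I/\lambda_J$. Their sum has expected sup-norm $O(\sqrt{\log n/\lambda_J})$, and
$$
\Lambda_-\ge\frac1{n\lambda_J}\sum_{j=2}^J\log j\gtrsim\frac{\log n}{\lambda_J}.
$$
At $v\in F_l$, the terms with $j\le J$ sum to
$$
\frac{u_l(v)\gamma_l}{\sqrt{\lambda_l}}-\sum_{2\le j<l}\frac{\beta_j\gamma_j}{\sqrt{\lambda_j}},\qquad u_l(v)^2\le\frac1{m_l},\quad\beta_j^2\le\frac2n,
$$
where the $\beta_j$ do not depend on $v$ or $l$. Outside $\bigcup_lF_l$, only the second sum appears, taken up to $J$.

The first term is constant on $F_l$ and has variance at most $4\Lambda_-/\log l$. By (G1), it contributes $O(\sqrt{\Lambda_-})$. By Doob's inequality, the partial sums contribute $O(\sqrt{T/n})=O(\sqrt{\Lambda_-})$. Thus $M^2\lesssim\Lambda_-$, and Theorem 2(a) gives the reverse inequality. The claim about the risks follows from (1). ∎

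**Proof of Lemma 2.**

*Step 1: the spectra agree.* Let $Q$ be the real matrix indexed by $X\times X$ whose entries are the $\mathbb F_2$ inner products $\langle z',z\rangle\in\{0,1\}$. Counting solutions of linear equations gives $Q^\top Q=2^{r-1}(I+\mathbf 1\mathbf 1^\top)$, so $Q$ is invertible.

Let $\Pi(A)$ be the permutation matrix of $z\mapsto Az$. The identity $\langle z',Az\rangle=\langle A^\top z',z\rangle$ gives
$$
Q\,\Pi(A)=\Pi(A^{-\top})\,Q\qquad\text{for every invertible }A.
$$
Divide the adjacency matrices into blocks indexed by $V(B)\times[k]$. Each nonzero block for $\mathcal G$ is some $\Pi(A)$, and the corresponding block for $\mathcal G'$ is $\Pi(A^{-\top})$. So $I\otimes Q$ conjugates one adjacency matrix to the other. Both graphs are $d$-regular, so their Laplacians are cospectral.

*Step 2: the islands of $\mathcal G'$ are expanders.* Write $A_j'=A_j^{-\top}$. Then $S^{-\top}=S$, and
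$$
A_j'(x,y)=(g_j^{-\top}x,y)\quad(1\le j\le h),\qquad A_{h+1}'(x,y)=(x+y\mathbf e_1,y).
$$
The maps $A_j'$ preserve the two sets $X_0,X_1\subset X$ defined by the value of $y$. We claim that for every $F:X_y\to\mathbb R$,
$$
\min_{\mu\in\mathbb R}\sum_{z\in X_y}(F(z)-\mu)^2\lesssim\sum_{j=1}^{h+1}\sum_{z\in X_y}\big(F(z)-F(A_j'z)\big)^2. \tag{6}
$$
By Cheeger's inequality, the Cayley graph of $\mathrm{SL}_r(\mathbb F_2)$ has a spectral gap bounded below. The action $g\cdot x=g^{-\top}x$ is transitive on nonzero vectors. Pulling $F$ back to the group therefore proves (6) on the points with $x\ne0$. The only other point is $(0,1)\in X_1$. Since $A_{h+1}'$ sends it to $(\mathbf e_1,1)$, including it changes only the constant.

Call $I_{i,y}=V(B)\times X_y\times\{i\}$ an *island*. Let $f$ be a function on an island $I$, and let $\mathcal E_I(f)$ be its energy on the induced subgraph. We suppress the index $i$. Let $F(z)$ be the average of $f(\alpha,z)$ over $\alpha\in V(B)$.

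Put $m=\lceil d/2\rceil\ge2$. The Laplacian eigenvalues of $(V(B),E_0)$ are $0$, $2m$ and
$$
m\pm\Big|\frac{\sin(\pi jm/w)}{\sin(\pi j/w)}\Big|,\qquad0<j<w.
$$
The absolute value is at most $m/2$ if $\min\{j,w-j\}\ge w/m$. Otherwise it is at most its value at $j=1$, which is $m-\Theta(m^3/w^2)$. So this graph has spectral gap $\gtrsim d$. Since $A_0'=I$,
$$
\Delta:=\sum_{\alpha,z}(f(\alpha,z)-F(z))^2\lesssim\mathcal E_I(f)/d .
$$
For $(\alpha,\beta)\in E_j$, pass from $F(z)$ to $F(A_j'z)$ through $f(\alpha,z)$ and $f(\beta,A_j'z)$. Squaring, and summing over $z$ and all edges of $E_1,\dots,E_{h+1}$, gives
$$
\frac{d^2}3\sum_{j\ge1}\sum_z\big(F(z)-F(A_j'z)\big)^2\le3\big(\mathcal E_I(f)+d\Delta\big)\lesssim\mathcal E_I(f).
$$
Combine this with (6), the bound on $\Delta$, and $|V(B)|\asymp d$. With $\bar f_I$ the mean of $f$ on $I$, we obtain
$$
\sum_{v\in I}(f(v)-\bar f_I)^2\lesssim\mathcal E_I(f)/d. \tag{7}
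$$

*Step 3: the field on $\mathcal G'$.* List the islands in the order $I_{1,0},\dots,I_{k,0},I_{1,1},\dots,I_{k,1}$, and number them $1,\dots,2k$. The edges over $e_*$ join consecutive islands by a matching of size at least $2^{r-1}\ge q/4$. For the pair $I_{k,0},I_{1,1}$, the matching comes from the points $(x,0)$ with $x_1=1$. Thus $\mathcal G'$ is connected, and by Step 1 so is $\mathcal G$.

For a function $f$ on $\mathcal G'$, let $\bar f_j$ be its mean on island $j$. Pass from $\bar f_j$ to $\bar f_{j+1}$ through the two endpoints of each matching edge. Squaring, summing and using (7) gives
$$
\sum_j(\bar f_j-\bar f_{j+1})^2\lesssim\mathcal E(f)/q .
$$
By (2) and Cauchy–Schwarz, for $v$ in island $j$ and any $l$,
$$
\operatorname{Var}(\eta_v-\bar\eta_j)\lesssim\frac1d,\qquad\operatorname{Var}(\bar\eta_j-\bar\eta_l)\lesssim\frac{|j-l|}q. \tag{8}
$$
The deviations from the island means have expected sup-norm $O(\sqrt{\log n/d})$. Comparison with a Gaussian random walk, using (G3), gives $\mathbb E\max_j\bar\eta_j\lesssim\sqrt{k/q}$. This proves the bound on $M(\mathcal G')$.

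*Step 4: the field on $\mathcal G$.* The point $z_0=(0,1)$ is fixed by every $A_j$ and moved by $S$. Put $f(\alpha,z_0,i)=\min\{i,k+1-i\}$, and $f=0$ elsewhere. The function changes across at most $k+1$ edges, all over $e_*$, and by at most one across each. Hence $\mathcal E(f)\le k+1$, while $\operatorname{osc}(f)\ge k/2$. By (2), some difference $\eta_u-\eta_v$ has variance at least $k/8$. Therefore $M(\mathcal G)^2\gtrsim k$. ∎

**Proof of Theorem 4.** (a) Take $s=\lfloor n^{1/8}\rfloor$ and $D=d_{s+1}$. Theorem 1(b), and Theorem 2 with $m=1$ and $m=s+1$, give
$$
M(\mathcal G)^2\lesssim\frac{n^{1/4}\log n}{d_1}+\sqrt{\frac TD},\qquad
M(\mathcal G')^2\gtrsim\frac1{d_1}+\frac Tn+\frac{\log n}D\ge\frac1{d_1}+\sqrt{\frac{\log n}n}\sqrt{\frac TD}.
$$
The ratio is therefore $O(n^{1/4}\log n+\sqrt{n/\log n})=O(\sqrt{n/\log n})$.

Taking instead $s=0$ and $m=n$ gives
$$
M(\mathcal G)^2\lesssim\frac{T+\log n}{d_1},\qquad M(\mathcal G')^2\gtrsim\frac{T+\log n}n .
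$$
So the ratio is also $O(n/d_1)$. The risk bound follows from Lemma 1 and the trivial inequality $\mathcal R\le\kappa$.

(b) Choose the least $r\ge3$ with $q\ge\Gamma(n_0,d)$, and put $k=\lceil n_0/(dq)\rceil$. Since $\Gamma(n_0,d)\ge1$, we have $q\asymp\Gamma(n_0,d)$ and $dq\lesssim n_0$. Hence $n\asymp dqk\asymp n_0$ and $q\asymp\Gamma$. Moreover,
$$
\frac kq\asymp\frac n{d\,\Gamma^2}\ge\frac{\log n}d .
$$
Lemma 2 now gives $M(\mathcal G)^2\gtrsim n/(d\Gamma)$ and $M(\mathcal G')^2\lesssim n/(d\Gamma^2)$. Part (a) supplies both reverse inequalities, and (1) gives the ratio of the risks. ∎

### A.5 Proofs for Section 5

**Proof of Proposition 1.** Here $q\asymp d/\log n\asymp\sqrt{n/\log n}$. Part (a) follows from Lemmas 1(a) and 2.

For (b), we control the nonlinear remainder by the $\ell_1$-norm of electrical flows, an idea of Chen (2023). The graph $\mathcal G'$ consists of two islands joined by at most $q$ edges. Let $Y_e$ be the number of wins of the first endpoint of $e$, and put
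$$
c_e=L\psi'(\mathbf b_e^\top\theta^*)\asymp L,\qquad
\mathcal I=\sum_ec_e\mathbf b_e\mathbf b_e^\top,\qquad
Z=\mathcal I^\dagger\sum_e\big(Y_e-L\psi(\mathbf b_e^\top\theta^*)\big)\mathbf b_e .
$$

*Step 1: the linear term.* By Hoeffding's inequality, $x^\top Z$ is sub-Gaussian with variance proxy $O(x^\top\mathcal L^\dagger x/L)$. By (8) and a union bound, with probability at least $1-e^{-\tau^2}$,
$$
\operatorname{osc}(Z)\lesssim\sqrt{\frac{\log n+\tau^2}{dL}}+\frac\tau{\sqrt{qL}} .
$$
On this event, $\operatorname{osc}(Z)\le\varepsilon:=C\tau/\sqrt{qL}$.

*Step 2: electrical flows.* For vertices $v,v'$, let $f=\mathcal I^\dagger(\mathbf e_v-\mathbf e_{v'})$. We claim that
$$
\sum_ec_e|\mathbf b_e^\top f|\lesssim\log n. \tag{9}
$$
By (8), $\sum_ec_e(\mathbf b_e^\top f)^2\lesssim1/(qL)$. By Cauchy–Schwarz, the edges between the islands contribute $O(1)$ to (9).

Within an island $I$, we argue as Kelner and Maymounkov (2011) do for expanders. Let $\mathcal I_I$ be the Laplacian of the induced subgraph, with weights $c_e$. The vector $y=\mathcal I_If|_I$ is made up of the unit source and sink and the currents between the islands. Thus $y\perp\mathbf 1$ and $\|y\|_1\lesssim1$. The matrix $e^{-t\mathcal I_I}$ is doubly stochastic, and $\mathcal I_I$ has spectral gap $\gtrsim dL$ by (7). Therefore
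$$
\|f|_I-\bar f_I\mathbf 1\|_1\le\int_0^\infty\|e^{-t\mathcal I_I}y\|_1\,dt\lesssim\int_0^\infty\min\{1,\sqrt n\,e^{-cdLt}\}\,dt\lesssim\frac{\log n}{dL}.
$$
Every weighted degree is $O(dL)$, so (9) follows.

*Step 3: the likelihood equations.* For $x\perp\mathbf 1$, the vector $\theta^*+x$ solves the likelihood equations exactly when
$$
x=Z-\mathcal I^\dagger\sum_e\delta_e(x)\mathbf b_e,
$$
where
$$
\delta_e(x)=L\psi(\mathbf b_e^\top(\theta^*+x))-L\psi(\mathbf b_e^\top\theta^*)-c_e\mathbf b_e^\top x.
$$
Taylor's theorem gives $|\delta_e(x)|\lesssim c_e\operatorname{osc}(x)^2$. By (9), the right-hand side of the fixed-point equation has oscillation at most $\varepsilon+C\log n\cdot\operatorname{osc}(x)^2$.

Since $\tau\le\log n$, we have $\varepsilon\log n\to0$ as $q\to\infty$, uniformly in $L$ and $\tau$. For large $q$, the right-hand side therefore maps the compact convex set $\{x\perp\mathbf 1:\operatorname{osc}(x)\le2\varepsilon\}$ continuously into itself. Brouwer's theorem gives a fixed point $x$. The log-likelihood is strictly concave on $\mathbf 1^\perp$, so $\theta^*+x$ is the MLE, and
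$$
\|\hat\theta-\theta^*\|_\infty\le2\varepsilon\lesssim\frac\tau{\sqrt L}\Big(\frac{\log n}n\Big)^{1/4}.\qquad∎
$$
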